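# A Short Convergence Proof for Adam-family Methods with Decoupled Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Xiao and Toh proved that Adam-family methods with decoupled weight decay converge on nonsmooth path-differentiable objectives, even when the stepsizes for the variables do not diminish. Almost surely, the objective values converge and all cluster points are stationary. Their proof relies on the theory of chain transitive sets for differential inclusions. We give a short direct proof of the full theorem. We cut the iterates into consecutive windows of unit length and show that a limit of windows either lowers the objective or rests at a stationary point. Any level crossed upward by infinitely many windows is therefore a stationary value, and the theorem follows. The tools are the Azuma–Hoeffding inequality, weak compactness in $L^2$, and Fatou's lemma. The same argument also proves the companion theorem for single-timescale stepsizes.

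## 1 Introduction

This paper concerns stochastic methods for the regularized problem

$$\min_{x\in\mathbb R^n}\quad g(x):=f(x)+\frac{\sigma}{2}\|x\|^2, \tag{UOP}$$

where $\sigma>0$ is the weight decay parameter and $f$ is locally Lipschitz. A typical $f$ is the loss of a ReLU network, which need not be differentiable or Clarke regular.

Building on Adam [11] and AdamW [13], Ding, Xiao and Toh [8] introduced the following framework of Adam-family methods with decoupled weight decay:

$$\left\{\begin{aligned}
&g_k=d_k+\xi_{k+1},\\
&m_{k+1}=(1-\theta_k)m_k+\theta_kg_k,\\
&x_{k+1}=x_k-\eta_kH(v_{k+1})\odot(m_{k+1}+\sigma x_k).
\end{aligned}\right. \tag{AFMDW}$$

The vector $d_k$ is an approximate generalized gradient of $f$ at $x_k$, and $\xi_{k+1}$ is noise. The choice of the estimators $v_k$ and the preconditioning map $H$ specifies the method. The main theorem of [8, Theorem 3.8] allows $\inf_k\eta_k>0$. It asserts that, almost surely, $\{g(x_k)\}$ converges and every cluster point of $\{x_k\}$ is stationary.

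**Existing works on the convergence analysis.** The proof in [8] first shows that $m_k+\sigma x_k\to0$, so that $-m_k/\sigma$ follows an inexact stochastic subgradient method. It then appeals to Benaïm, Hofbauer and Sorin [2] for three facts. The interpolated sequence is a perturbed solution of a differential inclusion (an extension of [2, Proposition 1.3]). Its limit set is internally chain transitive [2, Theorem 3.6]. Under a Sard-type condition, such a set consists of stationary points with a common objective value [2, Proposition 3.27]. Most of the work lies in these imported results.

Several analyses of subgradient methods avoid chain transitivity, and they are the closest to ours. Davis, Drusvyatskiy, Kakade and Lee [7, Section 3] combine a functional approximation theorem of Duchi and Ruan [9] with a non-escape argument based on two sublevel sets and their exit times. Majewski, Miasojedow and Moulines [14, Theorems 3.2 and 3.5] construct limiting solutions of the inclusion, and show that the limit values of a regular Lyapunov function form an interval of stationary values. Both works assume that the weighted noise series converges, which can fail for the stepsizes of [8]. For the deterministic method, Bolte, Pauwels and Ríos-Zertuche [5] use closed measures and weak limits of curve segments.

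**Challenges in a direct proof.** The values $g(x_k)$ need not decrease, and path-differentiability controls $g$ only along curves. The direct proofs in [7, 14] therefore have two substantial stages. They first show that limits of the iterates solve a differential inclusion. They then control the excursions of the iterates between two levels, whose durations have no a priori bound. This suggests a question:

> Can the theorem be proved from the definition of a conservative field, with no theory of differential inclusions and no analysis of excursions?

**Contributions.** We answer this question affirmatively.

- **A direct proof with non-diminishing $\{\eta_k\}$.** Theorem 3.5 contains [8, Theorem 3.8] in full. We measure time by $\sum_k\theta_k$ and sample the objective only at integer times. An upward crossing of a level then takes place within a single window of length one, so it suffices to compare the two endpoints of a limit window. Fatou's lemma gives this comparison.

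- **The same proof with single-timescale stepsizes.** One additional computation gives [8, Theorem 4.8].

Several ingredients are due to others. The contraction in Lemma 3.3 and the function $h$ in Section 4 come from [8], whose single-timescale analysis builds on [17]. Lemma 2.2 is a case of [1, Proposition 4.4]. Weak limits of velocities are used in [5, 14], and testing them against support functions is classical [6]. The use of a nonstationary level as a barrier is also old; see [15, 12] and, more recently, [7, 3]. Our contribution is the reduction of the whole argument to the endpoints of single windows. All of the lemmas below are proved here.

**Organization.** Section 2 introduces windows and proves three lemmas about them. Section 3 proves the main theorem and compares the proof with earlier ones. Section 4, which the main theorem does not use, treats single-timescale stepsizes. Section 5 concludes.

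## 2 Preliminaries

### 2.1 Notations

The product $\odot$, and all powers, quotients and inequalities of vectors, are taken entrywise. The symbol $\rightharpoonup$ denotes weak convergence in $L^2[0,1]$. Throughout, $\{\theta_k\}$ is a deterministic positive sequence with

$$\sum_{k=0}^\infty\theta_k=\infty,\qquad \lim_{k\to\infty}\theta_k\log k=0. \tag{2.1}$$

Put $\lambda_k:=\sum_{i<k}\theta_i$, and let $\Lambda(t):=k$ for $\lambda_k\le t<\lambda_{k+1}$. For an integer $j\ge0$, the $j$-th *window* of a sequence $\{z_k\}$ is the step function

$$z^j(t):=z_{\Lambda(j+t)},\qquad t\in[0,1].$$

Consecutive windows share an endpoint: $z^j(1)=z^{j+1}(0)$. Each term $z_k$ is a value of the window with index $j=\lfloor\lambda_k\rfloor$.

### 2.2 Probability theory

We use the maximal form of the Azuma–Hoeffding inequality.

**Proposition 2.1** ([10]; [16, Section 3.2]). *Let $S_0=0,S_1,\dots,S_N$ be a real martingale with $|S_l-S_{l-1}|\le c_l$ for constants $c_l>0$. For every $a>0$,*

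$$\mathbb P\Big(\max_{l\le N}|S_l|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2\sum_lc_l^2}\Big).$$

The next lemma is the only probabilistic step in the paper.

**Lemma 2.2.** *Let $\{\xi_k\}$ be a martingale difference sequence in $\mathbb R^n$ with $\|\xi_k\|\le M_\xi$ for a constant $M_\xi>0$. Then, almost surely,*

$$e_j:=\max_{\Lambda(j)\le l\le\Lambda(j+1)}\Big\|\sum_{k=\Lambda(j)}^{l-1}\theta_k\xi_{k+1}\Big\|\longrightarrow0 .$$

*Proof.* By (2.1), $\bar\theta_j:=\sup_{k\ge j}\theta_k=o(1/\log j)$. For large $j$ we have $\lambda_j\le j$, hence $\Lambda(j)\ge j$ and

$$\sum_{k=\Lambda(j)}^{\Lambda(j+1)-1}\theta_k^2\le\bar\theta_j\,(1+\theta_{\Lambda(j)})\le2\bar\theta_j.$$

Fix $a>0$. Proposition 2.1, applied to each coordinate, gives

$$\mathbb P(e_j\ge a)\le2n\exp\Big(-\frac{a^2}{4nM_\xi^2\bar\theta_j}\Big)\le\frac{2n}{j^2}$$

for large $j$. The Borel–Cantelli lemma, with $a=1,\frac12,\frac13,\dots$, gives the claim. ∎

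### 2.3 Nonsmooth analysis

**Definition 2.3** ([4]). Let $\mathcal D_f:\mathbb R^n\rightrightarrows\mathbb R^n$ have a closed graph and nonempty compact values. It is a *conservative field* for $f$ if every absolutely continuous curve $\gamma:[0,1]\to\mathbb R^n$ satisfies

$$f(\gamma(1))-f(\gamma(0))=\int_0^1\min_{d\in\mathcal D_f(\gamma(t))}\langle\dot\gamma(t),d\rangle\,dt. \tag{2.2}$$

Reversing $\gamma$ gives the same formula with a maximum. A function with a conservative field is called *path-differentiable*.

From now on, $\mathcal D_f$ is a convex-valued conservative field for $f$. As recalled in [8], it is locally bounded. (Indeed, $\mathcal D_f=\{\nabla f\}$ almost everywhere [4, Theorem 1], so all its values near a point $\bar x$ meet a fixed ball. If it were unbounded near $\bar x$, convexity and closedness would put vectors of every large norm in the compact set $\mathcal D_f(\bar x)$.)

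Set $\mathcal D_g(x):=\mathcal D_f(x)+\sigma x$. Adding $\int_0^1\langle\dot\gamma,\sigma\gamma\rangle\,dt$ to both sides shows that (2.2) also holds for the pair $(g,\mathcal D_g)$. We call $p$ *stationary* if $0\in\mathcal D_g(p)$, and we then call $g(p)$ a *stationary value*. Inexact evaluations are described by

$$\mathcal D_f^\delta(x):=\{d:\ \operatorname{dist}(d,\mathcal D_f(y))\le\delta\text{ for some }y\text{ with }\|y-x\|\le\delta\}.$$

### 2.4 Limits of windows

Both lemmas of this subsection are deterministic. The first produces limit curves.

**Lemma 2.4.** *Let $\{z_k\}$ and $\{w_k\}$ be bounded sequences with $z_{k+1}=z_k+\theta_k(w_k+B\xi_{k+1})$ for a fixed matrix $B$, and suppose that $e_j\to0$. Then every sequence of integers $j\to\infty$ has a subsequence along which $z^j$ converges uniformly to a Lipschitz curve $z$, and $w^j\rightharpoonup\dot z$.*

*Proof.* Let $C:=\sup_k\|w_k\|$. Sum the recursion over $\Lambda(j)\le k<\Lambda(j+t)$. The sum of the terms $\theta_kw_k$ equals $\int_0^tw^j$ up to one partial step at each end. Hence

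$$\Big\|z^j(t)-z^j(0)-\int_0^tw^j\Big\|\le\|B\|e_j+C\big(\theta_{\Lambda(j)}+\theta_{\Lambda(j+t)}\big),$$

which tends to $0$ uniformly in $t$. By boundedness, we can choose a subsequence with $z^j(0)\to p$ and $w^j\rightharpoonup w$. The functions $t\mapsto\int_0^tw^j$ are $C$-Lipschitz and converge pointwise to $\int_0^tw$, so they converge uniformly. Take $z(t):=p+\int_0^tw$. ∎

The second lemma contains everything we need about $g$ along a limit curve.

**Lemma 2.5.** *Let $\{x_k\}$ be bounded, let $d_k\in\mathcal D_f^{\delta_k}(x_k)$ with $\delta_k\to0$, and put $u_k:=d_k+\sigma x_k$. Suppose that, along some sequence $j\to\infty$, $x^j$ converges uniformly to a Lipschitz curve $x$ and $u^j\rightharpoonup u$. Then:*

1. *$g(x(1))-g(x(0))\le\int_0^1\langle\dot x,u\rangle\,dt$.*
2. *If $x\equiv p$ and $u=0$ almost everywhere, then $p$ is stationary.*

*Proof.* The sequence $\{u_k\}$ is bounded because $\mathcal D_f$ is locally bounded. Since $\mathcal D_f$ has a closed graph and $\delta_k\to0$, for each $t$ all cluster points of $\{u^j(t)\}_j$ lie in $\mathcal D_g(x(t))$. For bounded measurable $\varphi:[0,1]\to\mathbb R^n$, Fatou's lemma therefore gives

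$$\int_0^1\min_{d\in\mathcal D_g(x(t))}\langle\varphi(t),d\rangle\,dt\le\int_0^1\liminf_j\langle\varphi,u^j\rangle\,dt\le\int_0^1\langle\varphi,u\rangle\,dt. \tag{2.3}$$

The first integrand is measurable, being a lower semicontinuous function of $(x(t),\varphi(t))$.

For (1), take $\varphi=\dot x$ and use (2.2) for $g$. For (2), take $\varphi\equiv b$, where $b$ is the element of least norm in $\mathcal D_g(p)$. By convexity, $\langle b,d\rangle\ge\|b\|^2$ for all $d\in\mathcal D_g(p)$. Then (2.3) gives $\|b\|^2\le0$. ∎

## 3 Convergence with Non-diminishing $\{\eta_k\}$

### 3.1 Convergence to stationary points

We state the conditions on the problem and on the method separately.

**Assumption 3.1.**

1. The locally Lipschitz function $f$ has a convex-valued conservative field $\mathcal D_f$.
2. The set of stationary values of $g$ contains no nonempty open interval.

**Assumption 3.2.**

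1. For some constants $\varepsilon_v,M_v>0$, we have $\varepsilon_v\le H(v_k)\le M_v$ for all $k$.
2. Almost surely, $\sup_k\|x_k\|<\infty$.
3. Condition (2.1) holds, and $0<\inf_k\eta_k\le\sup_k\eta_k<2/(\sigma M_v)$.
4. We have $d_k\in\mathcal D_f^{\delta_k}(x_k)$ with $0\le\delta_k\to0$.
5. The noise $\{\xi_k\}$ is a martingale difference sequence, bounded in norm by a constant $M_\xi$.

These are Assumptions 3.1 and 3.3 of [8], with two small relaxations: $g$ need not be bounded below, and the bound on the iterates may depend on the sample path.

By Lemma 2.2, almost every sample path satisfies $e_j\to0$ together with the bounds above. We fix such a path and write

$$r_k:=m_k+\sigma x_k,\qquad u_k:=d_k+\sigma x_k.$$

The momentum update then reads

$$m_{k+1}=m_k+\theta_k(u_k-r_k+\xi_{k+1}). \tag{3.1}$$

The first step is the observation of [8] that weight decay contracts $r_k$.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, the sequences $\{d_k\}$ and $\{m_k\}$ are bounded, and $r_k\to0$.*

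*Proof.* Local boundedness of $\mathcal D_f$ bounds $\{d_k\}$, and hence $\{g_k\}$. For large $k$, $m_{k+1}$ is a convex combination of $m_k$ and $g_k$. Thus $\{m_k\}$ is bounded and $m_{k+1}-m_k\to0$. The update of $x_k$ gives

$$r_{k+1}=\big(1-\sigma\eta_kH(v_{k+1})\big)\odot(r_k+m_{k+1}-m_k).$$

The entries of $\sigma\eta_kH(v_{k+1})$ lie in a fixed compact subinterval of $(0,2)$. So $\limsup_k\|r_k\|\le q\limsup_k\|r_k\|$ for some $q<1$. This upper limit is finite, hence zero. ∎

Next we show that a limit window either descends or rests at a stationary point.

**Proposition 3.4.** *Under Assumptions 3.1 and 3.2, every sequence of integers $j\to\infty$ has a subsequence along which $x^j$ converges uniformly to a curve $x$ with the following property: either $g(x(1))<g(x(0))$, or $x\equiv p$ for a stationary point $p$.*

*Proof.* Lemma 2.4, applied to (3.1), gives a subsequence along which $m^j$ converges uniformly to a Lipschitz curve $m$ and $u^j-r^j\rightharpoonup\dot m$. Since $r_k\to0$, we get $x^j\to x:=-m/\sigma$ uniformly and $u^j\rightharpoonup-\sigma\dot x$. By Lemma 2.5(1),

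$$g(x(1))-g(x(0))\le-\sigma\int_0^1\|\dot x\|^2\,dt. \tag{3.2}$$

If the left side is not negative, then $\dot x=0$ almost everywhere, and Lemma 2.5(2) applies. ∎

We can now prove the main theorem.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, with probability one, the values $g(x_k)$ converge and every cluster point $p$ of $\{x_k\}$ satisfies $0\in\mathcal D_f(p)+\sigma p$.*

*Proof.* Consider the bounded sequence $a_j:=g(x^j(0))$, and note that $a_{j+1}=g(x^j(1))$.

Suppose that $\liminf_ja_j<c<\limsup_ja_j$. Then $a_j\le c<a_{j+1}$ for infinitely many $j$. Proposition 3.4, applied to these $j$, gives a limit curve with

$$g(x(0))\le c\le g(x(1)).$$

This curve must rest at a stationary point, so $c$ is a stationary value. By Assumption 3.1(2), this cannot hold for all $c$ in an open interval. Hence $a_j$ converges to some $a$.

Now let $x_{k_i}\to p$ with $k_i\to\infty$. Apply Proposition 3.4 to the indices $j_i=\lfloor\lambda_{k_i}\rfloor$. The limit curve satisfies $g(x(0))=g(x(1))=a$, so it rests at a stationary point. That point is $p$, because $x_{k_i}$ is a value of $x^{j_i}$ and the convergence is uniform. Thus every cluster point $p$ is stationary and has $g(p)=a$. Since $\{x_k\}$ is bounded and $g$ is continuous, $g(x_k)\to a$. ∎

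### 3.2 Comments on the proof

Table 1 shows what replaces each stage of the earlier arguments.

**Table 1.** The main stages in three routes to convergence.

| Stage | Route of [8], through [2] | Direct routes of [7, 14] | This paper |
|---|---|---|---|
| Passing to the limit | Perturbed solutions and asymptotic pseudotrajectories | Shifted paths converge to solutions of an inclusion on $[0,\infty)$ | One weak limit on $[0,1]$ |
| Descent | Lyapunov property of all solutions | Lyapunov property of all solutions | The endpoint inequality (3.2), from Fatou's lemma |
| Convergence of values | Internally chain transitive sets | Excursions between two levels and their exit times | The crossing $a_j\le c<a_{j+1}$ |

The main saving is in the last row. A crossing of a level between two consecutive *iterates* takes a vanishing amount of time. It is invisible in the limit, so one has to follow the excursion that comes after it. A crossing between two consecutive *integer times* survives in the limit as $g(x(0))\le c\le g(x(1))$, and (3.2) settles that case at once. The savings in the other two rows follow, since only endpoints are ever compared.

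The comparison with SGD in [8] is also recovered. By (3.1), the sequence $y_k:=-m_k/\sigma$ satisfies $y_{k+1}=y_k-\frac{\theta_k}{\sigma}(d_k+\sigma y_k+\xi_{k+1})$, and Lemma 3.3 gives $x_k-y_k\to0$.

## 4 Convergence with Single-timescale Stepsizes

When $\eta_k$ and $\theta_k$ vanish at the same rate, the contraction in Lemma 3.3 is no longer uniform. The window argument still applies once $g$ is replaced by a suitable energy. The following conditions cover [8, Assumption 4.1].

**Assumption 4.1.** Condition (2.1) and Assumption 3.2(2), (4), (5) hold. In addition, for some constants $\varepsilon,\tau_1,\tau_2>0$ with $\tau_2\le4\tau_1$:

1. $v_{k+1}=v_k+\tau_2\eta_k(W_k-v_k)$, where $W_k:=W(g_k,m_{k+1})$ for a locally bounded map $W\ge0$;
2. $H(v)=(\max\{v,0\}+\varepsilon)^{-1/2}$;
3. $\eta_k>0$ and $\theta_k/\eta_k\to\tau_1$.

We fix a sample path as before, keep the notation $r_k$ and $u_k$, and put $z_k:=(x_k,m_k,v_k)$. The energy, taken from [8], is the continuous function

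$$h(x,m,v):=g(x)+\frac1{2\tau_1}\big\langle m+\sigma x,\ H(v)\odot(m+\sigma x)\big\rangle.$$

The next statement takes the place of Proposition 3.4.

**Proposition 4.2.** *Under Assumptions 3.1 and 4.1, every sequence of integers $j\to\infty$ has a subsequence along which $z^j$ converges uniformly to a curve $z=(x,m,v)$ with the following property: either $h(z(1))<h(z(0))$, or $x\equiv p$ and $m\equiv-\sigma p$ for a stationary point $p$.*

*Proof.* The sequences $\{d_k\}$, $\{g_k\}$ and $\{m_k\}$ are bounded as in Lemma 3.3, and hence so is $\{W_k\}$. For large $k$, $v_{k+1}$ is a convex combination of $v_k$ and $W_k\ge0$. So $\{v_k\}$ is bounded, and its negative part satisfies $v_{k+1}^-\le(1-\tau_2\eta_k)v_k^-$. Since $\sum_k\eta_k=\infty$, we get $v_k^-\to0$.

Apply Lemma 2.4 with $B\xi=(0,\xi,0)$ and

$$w_k=\Big(-\frac{\eta_k}{\theta_k}H(v_{k+1})\odot(m_{k+1}+\sigma x_k),\ \ u_k-r_k,\ \ \frac{\tau_2\eta_k}{\theta_k}(W_k-v_k)\Big).$$

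The limit curve has $v\ge0$, so $r:=m+\sigma x$ and $P:=\tau_1^{-1}(v+\varepsilon)^{-1/2}$ are Lipschitz. As $z_{k+1}-z_k\to0$ and $W_k\ge0$, the three components of $w^j\rightharpoonup\dot z$ give

$$\dot x=-P\odot r,\qquad u^j\rightharpoonup u:=\dot m+r,\qquad \dot v\ge-\frac{\tau_2}{\tau_1}v\ge-4v.$$

The last inequality yields $\dot P=-\frac12P\odot\dot v/(v+\varepsilon)\le2P$. Therefore, almost everywhere,

$$\frac{d}{dt}\,\frac12\langle r,P\odot r\rangle\le\langle P\odot r,\ \dot r+r\rangle=-\langle\dot x,u\rangle-\sigma\|\dot x\|^2.$$

Integrating and adding Lemma 2.5(1), we obtain

$$h(z(1))-h(z(0))\le-\sigma\int_0^1\|\dot x\|^2\,dt.$$

If the left side is not negative, then $x$ is a constant $p$. Since $P>0$, this forces $r\equiv0$, so $m\equiv-\sigma p$ and $u=0$. By Lemma 2.5(2), $p$ is stationary. ∎

**Theorem 4.3.** *Under Assumptions 3.1 and 4.1, with probability one, the values $g(x_k)$ converge, every cluster point of $\{x_k\}$ is stationary, and $m_k+\sigma x_k\to0$.*

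*Proof.* Put $a_j:=h(z^j(0))$. In the second case of Proposition 4.2, $h(z(t))$ is constantly equal to the stationary value $g(p)$. So, as in Theorem 3.5, every $c$ strictly between $\liminf_ja_j$ and $\limsup_ja_j$ is a stationary value. Hence $a_j$ converges to some $a$.

Given any $k_i\to\infty$, apply Proposition 4.2 to $j_i=\lfloor\lambda_{k_i}\rfloor$. The limit curve has $h(z(0))=h(z(1))=a$, so the second case holds. Along a subsequence, therefore, $r_{k_i}\to0$ and $x_{k_i}$ tends to a stationary point $p$ with $g(p)=a$. Since $\{k_i\}$ was arbitrary, all three claims follow. ∎

## 5 Conclusion

We have proved the convergence theorems of Ding, Xiao and Toh for (AFMDW), with both non-diminishing and single-timescale stepsizes, without using any stochastic approximation theorem. In both regimes, an energy drops by at least $\sigma\int_0^1\|\dot x\|^2\,dt$ across each limit window, and a window on which $x$ does not move sits at a stationary point. Sampling at integer times turns these two facts into convergence of the objective values and stationarity of all cluster points.
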